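# Worst-Case Efficiency of Multi-Kernel Correntropy with Density Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**—Correntropy, the expected value of a kernel function of the error, is a common objective for learning in non-Gaussian noise. In multi-kernel correntropy (MKC), the kernel is a sum of $m$ Gaussians whose weights, centers and widths are chosen by matching it to the error density in Euclidean distance. The present work determines how much accuracy this rule can give away. We consider linear regression with bounded, centered inputs independent of the noise, nonnegative kernel weights, and exact maximization of the objective. The noise may be any Gaussian mixture whose components each have probability at least $1/n$. The worst-case ratio of the asymptotic variance factor to the Cramér–Rao bound has exact order $n^4/m^{10/3}$ when $m\le n^{3/5}$. It has exact order $n^{2/3}$ when $m\ge n$, although the kernel then equals the noise density. For the remaining $m$, its order lies between $n^4/m^{10/3}$ and $n^2$. We also show that, for every $m$ and every square-integrable noise density with finite variance, the variance factor is at most an absolute constant times that of least squares.

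**Index Terms**—Correntropy, multi-kernel correntropy, density matching, asymptotic efficiency, lower bounds.

## I. INTRODUCTION

The accuracy of a regression method depends on how well its objective suits the noise. The mean square error is efficient for Gaussian noise, but it can waste most of the data when the noise is impulsive or has several peaks. Correntropy [1] replaces the square by a Gaussian kernel, and mixture correntropy [2] uses several zero-mean kernels. Chen *et al.* [3] introduced multi-kernel correntropy (MKC), in which the kernels also have different centers. Their maximum multi-kernel correntropy criterion (MMKCC) has $3m$ free parameters. These are chosen jointly with the model, so that the kernel is close to the error density in Euclidean distance. A single-kernel version of this rule appears in [4].

The joint objective is the integrated squared error criterion of Scott [5], applied to a mixture model for the residuals. It belongs to the density power divergence family of Basu *et al.* [6], where its efficiency for a Gaussian location is known to be about 65%. Learning rates are available for single-kernel correntropy [7], and consistency results for the related minimum error entropy criterion [8]. Li *et al.* [9], who use the name MKC for a different construction, note that bandwidth rules such as density matching lack an optimality guarantee. For convex losses, the variance-minimizing choice is characterized in [10]. To our knowledge, no earlier work bounds the efficiency of MMKCC in terms of the number of kernels and the complexity of the noise.

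In this paper, we measure the room for improvement by the ratio of the asymptotic variance of MMKCC to the Cramér–Rao bound. We use nonnegative kernel weights and study the exact maximizer of the objective of [3], rather than its K-means approximation. For Gaussian mixture noises with component probabilities at least $1/n$, the worst ratio has order $n^4/m^{10/3}$ if $m\le n^{3/5}$, and order $n^{2/3}$ if $m\ge n$. Thus no number of kernels makes the rule efficient. The lower bounds come from explicit noises. The upper bounds allow arbitrary overlap between components and rest on two properties of the fitted kernel. One is a variance bound uniform in $m$, in the spirit of the Hodges–Lehmann bound for rank methods [11]. The other limits the cost of giving up half of the kernels.

Section II defines the loss and establishes properties of the fitted kernel. Section III states the main theorem and proves the upper bounds. Section IV constructs the unfavorable noises, and Section V concludes. Two longer proofs are placed in the appendices.

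## II. MULTI-KERNEL CORRENTROPY WITH DENSITY MATCHING

### A. Definitions

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mathbb R)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Let $\kappa_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and define

$$
\mathcal K_m=\Big\{\sum_{i=1}^m\lambda_i\kappa_{\sigma_i}(\cdot-c_i):\ \lambda_i\ge0,\ c_i\in\mathbb R,\ \sigma_i>0\Big\},\qquad \mathcal K_0=\{0\}. \tag{1}
$$

We observe $N$ independent samples of $y=\mathbf h^T\boldsymbol\beta^*+\rho$. The input $\mathbf h$ is bounded, with mean zero and nonsingular covariance $\boldsymbol\Sigma$. The noise $\rho$ is independent of $\mathbf h$ and has a density $p\in L^2$. The joint optimization in [3, eqs. (21), (23)], over this kernel class, is

$$
(\hat{\boldsymbol\beta},\hat g)=\arg\max_{\boldsymbol\beta,\,f}\ \frac2N\sum_{j=1}^N f(y_j-\mathbf h_j^T\boldsymbol\beta)-\|f\|^2, \tag{2}
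$$

where the parameters range over admissible sets. At $\boldsymbol\beta^*$ the expected objective is

$$
J(f)=2\langle p,f\rangle-\|f\|^2=\|p\|^2-\|p-f\|^2. \tag{3}
$$

A maximizer $g$ of $J$ over $\mathcal K_m$ is called a *matched kernel*. Its Gaussian terms are denoted by $g_1,\dots,g_m$.

The variance factor of a kernel $f$ and the Fisher information of a smooth noise density are

$$
V(f)=\frac{\langle p,f'^2\rangle}{\langle p,f''\rangle^2},\qquad I(p)=\int\frac{p'^2}{p}. \tag{4}
$$

For Gaussian mixture noise, $\boldsymbol\Sigma^{-1}/I(p)$ is the smallest asymptotic covariance of a regular estimator. It can be attained without knowing $p$ [12], [13]. We therefore call $V(g)I(p)$ the *loss*. It is at least one, by integration by parts and the Cauchy–Schwarz inequality.

For an integer $n\ge1$, let $\mathcal P_n$ be the set of Gaussian mixture densities whose weights are all at least $1/n$. The centers and widths are arbitrary, and there are at most $n$ components. The worst-case loss is

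$$
\Lambda(m,n)=\sup\big\{V(g)I(p):\ p\in\mathcal P_n,\ g\in\mathcal K_m\text{ is matched to }p\big\}. \tag{5}
$$

We write a mixture as $p=\sum_jp_j$ with $p_j=w_j\kappa_{s_j}(\cdot-a_j)$, and call $H_j=\max p_j$ the *height* of the component. Direct integration gives

$$
\|p_j\|^2=\frac{w_jH_j}{\sqrt2},\qquad \int p_j^{\,k-2}p_j'^2=\frac{2\pi}{k^{3/2}}\,\frac{H_j^{k+1}}{w_j}\quad(k=1,2,3). \tag{6}
$$

The Cauchy–Schwarz inequality gives the pointwise bound

$$
p'^2/p\le\sum\nolimits_j p_j'^2/p_j. \tag{7}
$$

### B. Properties

The following properties hold for every density $p\in L^2$ and every $m\ge1$.

**Property 1:** A matched kernel exists, and every matched kernel is nonzero.

*Proof:* Small positive multiples of a Gaussian have $J>0$, so the supremum is positive. If $J(f)\ge0$, then $\|f\|\le2\|p\|$. Each term of $f$ obeys the same bound, because the terms are nonnegative.

Now take a maximizing sequence. Along a subsequence, each term either converges in its parameters or tends weakly to zero in $L^2$. The latter occurs if its width tends to $0$ or $\infty$, or its center tends to $\pm\infty$. Deleting the weakly null terms preserves the limit of $\langle p,f\rangle$ and does not increase $\|f\|$. The remaining terms converge to a maximizer. ∎

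**Property 2:** Let $g$ be a matched kernel and put $B=\|g'\|^2$. Then $\langle p-g,g_i\rangle=0$ for all $i$, and

$$
-\langle p,g''\rangle=B,\qquad J(g)=\|g\|^2\le\|g\|_\infty\le B^{1/3}. \tag{8}
$$

*Proof:* For each nonzero term, differentiate $J$ in $\lambda_i$ and in $\sigma_i$. Since $\partial_\sigma\kappa_\sigma=\sigma\kappa_\sigma''$, we obtain

$$
\langle p-g,g_i\rangle=\langle p-g,g_i''\rangle=0.
$$

Summing over $i$ gives $\langle p,g''\rangle=\langle g,g''\rangle=-B$ and $J(g)=\|g\|^2=\langle p,g\rangle\le\|g\|_\infty$. Finally, $\|g\|_\infty^2\le\|g\|\|g'\|\le\|g\|_\infty^{1/2}B^{1/2}$. ∎

*Remark:* Replacing $p(x)$ by $ap(ax)$ multiplies $B$, $V(g)$ and $I(p)$ by $a^3$, $a^{-2}$ and $a^2$, respectively. It preserves the loss and the class $\mathcal P_n$. We may therefore normalize $B=1$.

**Property 3:** Suppose that the matched kernel $g$ is unique as a function. In (2), let $\boldsymbol\beta$ range over a compact neighborhood of $\boldsymbol\beta^*$. Let the kernel parameters range over a compact subset of those in (1) that contains a representation of $g$. Then

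$$
\sqrt N(\hat{\boldsymbol\beta}-\boldsymbol\beta^*)\xrightarrow{d}\mathcal N\big(0,V(g)\boldsymbol\Sigma^{-1}\big).
$$

*Proof:* The expected objective at $(\boldsymbol\beta,f)$ is $\mathbf E\,J\big(f(\cdot-\mathbf h^T(\boldsymbol\beta-\boldsymbol\beta^*))\big)$. This is at most $J(g)$, with equality only if the translate equals $g$ almost surely. In that case $\mathbf h^T(\boldsymbol\beta-\boldsymbol\beta^*)$ is constant, hence zero, so $\boldsymbol\beta=\boldsymbol\beta^*$ and $f=g$.

The uniform law of large numbers now gives $\hat{\boldsymbol\beta}\to\boldsymbol\beta^*$ in probability. It also gives uniform convergence in probability of $\hat g$ and its first two derivatives. Third derivatives are bounded over the admissible set. Expanding the stationarity equation for $\hat{\boldsymbol\beta}$ yields

$$
N^{-1/2}\sum\nolimits_j\mathbf h_j\hat g'(\rho_j)=\big(-B\boldsymbol\Sigma+o_P(1)\big)\sqrt N(\hat{\boldsymbol\beta}-\boldsymbol\beta^*).
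$$

The functions $\mathbf hf'(\rho)$ have mean zero and are uniformly Lipschitz in the kernel parameters. They thus form a Donsker class, and replacing $\hat g$ by $g$ changes the left side by $o_P(1)$ [13, Example 19.7, Lemma 19.24]. The central limit theorem finishes the proof. ∎

**Property 4:** Every matched kernel satisfies $V(g)\le CB^{-2/3}$. If the noise has finite variance $s^2$, then $V(g)\le Cs^2$.

*Proof:* The first bound is proved in Appendix A. For the second, let $f(x)=\exp(-(x-\mathbf E\rho)^2/(2s^2))$. Jensen's inequality gives $\langle p,f\rangle\ge e^{-1/2}$. By (8),

$$
B^{1/3}\ge J(g)\ge\max_{\tau\ge0}J(\tau f)=\frac{\langle p,f\rangle^2}{\|f\|^2}\ge\frac1{e\sqrt\pi\,s}.
$$

Substituting into the first bound gives the second. ∎

*Remark:* Least squares has variance factor $s^2$. MMKCC is thus never worse by more than a constant factor, whatever $m$ is and however poorly the kernel fits $p$.

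**Property 5:** Let $g$ be a matched kernel with $B=1$. There is $f\in\mathcal K_{\lfloor m/2\rfloor}$ with $f\le8$ and $J(f)\ge J(g)-Cm^{-2/3}$.

The proof is given in Appendix B.

## III. WORST-CASE LOSS OF MMKCC

**Theorem 1:** For all integers $m,n\ge1$, the worst-case loss (5) satisfies

$$
c\,\frac{n^4}{\min(m,n)^{10/3}}\ \le\ \Lambda(m,n)\ \le\ C\Big(\frac{n^4}{m^{10/3}}+n^2\Big). \tag{9}
$$

If $m\ge n$, then also $\Lambda(m,n)\le26\,n^{2/3}$. Consequently, up to absolute constants,

$$
\Lambda(m,n)\asymp
\begin{cases}
n^4/m^{10/3}, & m\le n^{3/5},\\
n^{2/3}, & m\ge n.
\end{cases}
$$

The lower bound holds even among noises whose matched kernel is unique.

*Remark:* By Property 3, the loss is the asymptotic factor by which an efficient method reduces the required sample size. The upper bounds thus limit what any regular estimator can gain over MMKCC on $\mathcal P_n$.

The upper bounds are proved next, and the lower bound in Section IV.

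### A. An Arbitrary Number of Kernels

Normalize $B=1$. By Property 4, it suffices to bound $I(p)$.

Call a noise component *sharp* if $H_j\ge46$, and let $q$ be the sum of any set of sharp components. By (6), $\|q\|^2\ge\sum\|p_j\|^2\ge32\int q$, where the sum is over that set. If $0\le f\le8$, then $\langle f,q\rangle\le\|q\|^2/4$. Since $p\ge q$,

$$
J(f+q)=J(f)+2\langle p-f,q\rangle-\|q\|^2\ge J(f)+\tfrac12\|q\|^2. \tag{10}
$$

List the squared norms of the sharp components as $e_1\ge e_2\ge\cdots$, padded with zeros, and put $k=\lceil m/2\rceil$. We apply (10) twice.

First, take $f$ from Property 5 and let $q$ consist of the first $k$ sharp components. Then $f+q\in\mathcal K_m$, so $J(f+q)\le J(g)$. Hence

$$
e_1+\dots+e_k\le Cm^{-2/3},\qquad e_k\le Cm^{-5/3}.
$$

Second, since $\sum_i\|g_i\|^2\le\|g\|^2\le1$, some term has $\|g_i\|^2\le1/m$. Property 2 gives $J(g-g_i)=J(g)-\|g_i\|^2$. Taking $f=g-g_i$ and the first sharp component as $q$ shows that $e_1\le2/m$. Therefore

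$$
\sum\nolimits_je_j^2\le e_1(e_1+\dots+e_k)+ne_k^2\le C\big(m^{-5/3}+nm^{-10/3}\big).
$$

By (6) and (7), $I(p)\le2\pi\sum_jH_j^2/w_j$. The components that are not sharp contribute at most $Cn^2$. A sharp component has $H_j^2/w_j=2\|p_j\|^4/w_j^3\le2n^3\|p_j\|^4$. It follows that

$$
I(p)\le C\big(n^2+n^3m^{-5/3}+n^4m^{-10/3}\big).
$$

The middle term is the geometric mean of the other two. This proves the upper bound in (9). ∎

### B. Enough Kernels for an Exact Fit

If $m\ge n$, then (3) forces $g=p$. Since $\sum_j1/w_j\le n^2$, the remaining upper bound follows from the next result.

**Theorem 2:** Every finite Gaussian mixture density satisfies $V(p)I(p)\le26\,S^{1/3}$, where $S=\sum_j1/w_j$.

*Proof:* Normalize $\|p'\|=1$. By (8) with $g=p$, we have $V(p)\le\|p\|_\infty\le1$.

Fix $t>0$. The set $\{p>t\}$ contributes at most $1/t$ to $I(p)$. On $\{p\le t\}$ we use (7). By (6), the components with $H_j\le4t$ contribute at most $32\pi t^2S$.

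Call the other components *tall*. Each is centered in a maximal interval $(a,b)$ of $\{p>t\}$. For such a component, $p_j(b)\le t$ implies $z=(b-a_j)/s_j>1$. Hence

$$
\int_b^\infty\frac{p_j'^2}{p_j}=\frac{H_j}{s_j}\int_z^\infty u^2e^{-u^2/2}du\le\frac{H_j}{s_j}\Big(z+\frac1z\Big)e^{-z^2/2}\le2|p_j'(b)|.
$$

Let $q$ be the sum of the tall components centered in $(a,b)$, and put $\theta=|q'(b)|$. Their right tails contribute at most $2\theta$ in total.

Let $x_1\in(a,b)$ be the largest of their points $a_j+s_j$. Then $q(x_1)>4te^{-1/2}>2t$, and $q$ is convex on $[x_1,b]$. Using the tangent at $b$, we see that $p\ge q\ge2t$ at the point $\max\{x_1,b-2t/\theta\}$. So the last point $b'\in(a,b)$ with $p(b')=2t$ satisfies $b-b'\le2t/\theta$, and

$$
\int_{b'}^bp'^2\ge\frac{t^2}{b-b'}\ge\frac{t\theta}2.
$$

The right tails thus contribute at most $(4/t)\int_{b'}^bp'^2$. The left tails are treated symmetrically, and all the resulting intervals have disjoint interiors. The tall components therefore contribute at most $4/t$.

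Altogether, $I(p)\le5/t+32\pi t^2S$. Taking $t=0.3\,S^{-1/3}$ completes the proof. ∎

## IV. CONSTRUCTION OF UNFAVORABLE NOISES

According to (6), density matching values a component by $w_jH_j$, whereas its information is proportional to $H_j^2/w_j$. The examples exploit this difference. We first identify the matched kernel when the components are far apart.

**Lemma 1:** Fix finitely many zero-mean components $p_j$ of total weight one, and let $p^D=\sum_jp_j(\cdot-jD)$. If there are at most $m$ components, let $F$ contain all indices. Otherwise, suppose that $F$ consists of $m$ indices whose values $w_jH_j$ strictly exceed all the others. For large $D$, the matched kernel $g^D$ is unique, and

$$
\lim_{D\to\infty}V(g^D)I(p^D)=\frac8{3\sqrt3}\cdot\frac{\big(\sum_{j\in F}H_j^4/w_j\big)\big(\sum_jH_j^2/w_j\big)}{\big(\sum_{j\in F}H_j^3/w_j\big)^2}. \tag{11}
$$

*Proof:* In the first case $g^D=p^D$. In the second, take any sequence $D\to\infty$ and any matched kernels. As in Property 1, pass to a subsequence along which every $g_i^D(\cdot+jD)$ either converges in its parameters or is weakly null. For each $i$, the parameters converge for at most one $j$.

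Let $f_j$ be the sum of the limits at $j$. At most $m$ of the $f_j$ are nonzero. Since all terms are nonnegative,

$$
\limsup J(g^D)\le\sum\nolimits_j\big(\|p_j\|^2-\|p_j-f_j\|^2\big).
$$

The competitor $\sum_{j\in F}p_j(\cdot-jD)$ gives $J(g^D)\ge\sum_{j\in F}\|p_j\|^2$. The strict gap therefore forces $f_j=p_j$ for each $j\in F$, with exactly one term at each such $j$. Thus, after relabeling and recentering, the parameters of all matched kernels converge to those of $(p_j)_{j\in F}$.

Near this limit, the objective converges with two parameter derivatives to $\sum_{j\in F}(\|p_j\|^2-\|p_j-f_j\|^2)$, with each $f_j$ a single Gaussian. The limiting Hessian at the maximum is negative definite, because $p_j,p_j',p_j''$ are linearly independent. For large $D$, the objective is thus strictly concave in a fixed neighborhood, which proves uniqueness.

In both cases the cross terms vanish as $D\to\infty$, so

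$$
\|(g^D)'\|^2\to\sum_{j\in F}\int p_j'^2,\qquad \langle p^D,(g^D)'^2\rangle\to\sum_{j\in F}\int p_jp_j'^2.
$$

Moreover, $I(p^D)\to\sum_j\int p_j'^2/p_j$, by (7) and Fatou's lemma around each center. Now (6) and (8) give (11). ∎

For $n<4$, the lower bound in (9) follows from a single Gaussian noise, since the loss is at least one. Assume $n\ge4$ and put $\nu=\lfloor n/4\rfloor\ge n/8$.

### A. Noise with Overlooked Components

Let $m\le\nu$ and use the components in Table I. Every weight is at least $1/n$.

**TABLE I.** Components of the first example

| Type | Number | Weight $w_j$ | Height $H_j$ | $w_jH_j$ |
|---|---|---|---|---|
| Principal | $1$ | the remainder, at least $1/2$ | $1$ | at least $1/2$ |
| Decoy | $m-1$ | $1/(4m)$ | $m^{-2/3}$ | $m^{-5/3}/4$ |
| Hidden | $\nu$ | $1/n$ | $nm^{-5/3}/8$ | $m^{-5/3}/8$ |

The set $F$ consists of the principal component and the decoys. We have

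$$
\sum_{j\in F}\frac{H_j^4}{w_j}\ge1,\qquad\sum_{j\in F}\frac{H_j^3}{w_j}\le6,\qquad\sum_j\frac{H_j^2}{w_j}\ge\frac{n^4}{512\,m^{10/3}}.
$$

By Lemma 1, the loss is at least $cn^4/m^{10/3}$ for large $D$.

### B. Noise That Is Fitted Exactly

Let $m>\nu$. Take $\nu$ components of weight $1/n$ and height $n^{-2/3}$, and one component of height $1$ with the remaining weight. There are at most $m$ components, and

$$
\sum_j\frac{H_j^4}{w_j}\ge1,\qquad\sum_j\frac{H_j^3}{w_j}\le2,\qquad\sum_j\frac{H_j^2}{w_j}\ge\frac{n^{2/3}}8.
$$

By Lemma 1, the loss is at least $cn^{2/3}$ for large $D$. Since $\min(m,n)>n/4$, this is the lower bound in (9). The proof of Theorem 1 is complete. ∎

*Remark:* In the second example, the loss is caused entirely by the parameter rule. The kernel

$$
f(x)=\sum\nolimits_j\exp\Big(-\frac{(x-jD)^2}{2R^2s_j^2}\Big)
$$

also belongs to $\mathcal K_m$. Gaussian integration gives $V(f)I(p^D)\to(1+R^{-2})^3(1+2R^{-2})^{-3/2}$ as $D\to\infty$, and this tends to one as $R\to\infty$. A different choice of the same $3m$ parameters is therefore almost fully efficient.

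## V. CONCLUSION

We studied the efficiency of MMKCC with nonnegative weights and exact density matching. On Gaussian mixtures with component probabilities at least $1/n$, an efficient estimator improves on it by a worst-case factor of order $n^4/m^{10/3}$ when $m\le n^{3/5}$, and of order $n^{2/3}$ when $m\ge n$. With few kernels, the rule can overlook the most informative components. With many, it fits them but can give them too little weight. The exact order for $n^{3/5}<m<n$ is not determined here, nor is the effect of negative weights when $m<n$.

## APPENDIX A: VARIANCE BOUND FOR MATCHED KERNELS

Normalize $B=1$, so that $\|g\|\le1$ and $g\le1$. We must show that $\langle p,g'^2\rangle\le C$.

Let $g_1$ be a nonzero term of smallest width. Denote its width by $\sigma$, its center by $c_1$ and its height by $H\le1$, and put $\ell=H^2\sigma$. Then $\|g_1\|^2=\sqrt\pi\,\ell$. Also, $g=\mu*\kappa_\sigma$ for a finite positive measure $\mu$ with an atom of mass at least $\sqrt{2\pi}H\sigma$ at $c_1$.

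*1) The noise cannot concentrate at scale $\ell$.* Let $\kappa=\kappa_\ell(\cdot-x)$ and $\tau>0$. Since $g-g_1+\tau\kappa\in\mathcal K_m$, optimality and Property 2 give

$$
2\tau\langle p-g,\kappa\rangle\le\|\tau\kappa-g_1\|^2\le\tau^2\|\kappa\|^2+\|g_1\|^2.
$$

Choosing $\tau=\|g_1\|/\|\kappa\|$ yields $\langle p-g,\kappa\rangle\le\|\kappa\|\|g_1\|=2^{-1/2}$. Hence $p*\kappa_\ell\le2$ everywhere, and every interval $K$ of length $\ell$ has $\int_Kp\le C\ell$.

On such an interval, $\max_Kg'^2\le\ell^{-1}\int_Kg'^2+2\int_K|g'g''|$. Summing over a partition of the line gives

$$
\langle p,g'^2\rangle\le C\big(1+\ell\|g''\|\big). \tag{A.1}
$$

*2) The width $\sigma$ is bounded below in terms of $H$.* Write $\mathcal Fg(\xi)=\int g(x)e^{-i\xi x}dx$ and put $Y=\sqrt{8\pi}/H>5$. Let $\Phi\ge0$ be the Fejér kernel with $\mathcal F\Phi(\xi)=(1-\sigma|\xi|/Y)_+$. Since $\Phi(0)=Y/(2\pi\sigma)$, the atom gives $(\mu*\Phi)(c_1)\ge2$, whereas $g(c_1)\le1$.

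The transform of $\mu*\Phi-g$ is $T(\sigma\xi)\mathcal Fg(\xi)$, where

$$
T(z)=(1-|z|/Y)_+\,e^{z^2/2}-1.
$$

We have $|T(z)|\le|z|$ for $|z|\le1$, and $|T|\le e^{Y^2/2}$ everywhere. Fourier inversion, the Cauchy–Schwarz inequality and $\|g'\|=1$ give

$$
1\le\Big(\frac1{2\pi}\int|T(\sigma\xi)\mathcal Fg(\xi)|\,d\xi\Big)^2\le\frac\sigma{2\pi}\int\frac{T(z)^2}{z^2}dz\le\sigma e^{Y^2}. \tag{A.2}
$$

*3) The second derivative is controlled.* The function $u=\mu*\kappa_{\sigma/\sqrt2}$ satisfies $0\le u\le\sqrt2\,g$, so $\|u\|^2\le2$. Moreover, $\mathcal Fg=e^{-\sigma^2\xi^2/4}\mathcal Fu$. Splitting the Plancherel integral at $\sigma|\xi|=R$ gives

$$
\sigma^2\|g''\|^2\le R^2+2\sigma^{-2}\sup_{z\ge R}z^4e^{-z^2/2}\le R^2+C\sigma^{-2}e^{-R^2/4}.
$$

Take $R^2=8Y^2$. By (A.2), the last term is at most $C$, so $\sigma\|g''\|\le C/H$. Therefore $\ell\|g''\|\le CH\le C$, and (A.1) completes the proof. ∎

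## APPENDIX B: HALVING THE NUMBER OF KERNELS

The construction uses Gaussian quasi-interpolation on lattices [14], with the budget spread over several scales as in nonlinear Gaussian approximation [15]. Here the coefficients must be nonnegative. We also approximate from above, so that no regularity of $p$ is needed.

Fix $\eta\in(0,1)$. We construct $f\le8$ with at most $C_0\eta^{-3/2}$ terms and $J(f)\ge J(g)-C\eta$, where $C_0$ is absolute. Property 5 follows by taking $\eta=(2C_0/m)^{2/3}$. If that value is at least one, then $f=0$ suffices, because $J(g)\le1$.

*1) Reduction to unit mass.* Let $\tau\ge0$ be the smallest number such that $v=(g-\tau)_+$ has $\int v\le1$. If $\tau>0$, then $\int v=1$. Since $g-v\le\tau$ and $g^2-v^2\ge2\tau v$,

$$
J(g)-J(v)\le2\tau-2\tau\int v=0.
$$

Also, $0\le v\le1$ and $\|v'\|\le1$.

*2) Decomposition into layers.* For each integer $k\ge0$ with $t_k=2^k\eta<1$, put $u_k=\min\{(v-t_k)_+,t_k\}$. Then $\sum_ku_k=(v-\eta)_+$. For the $k$-th layer, set

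$$
\ell=\sqrt\eta\,2^{-3k/4},\qquad\epsilon=4^{-k},\qquad R=\sqrt{6(k+1)},\qquad\Delta=\ell/R^2.
$$

For $y\in\Delta\mathbb Z$, let $\omega_y(x)=\Delta\kappa_{\ell/R}(x-y)$. Poisson summation and comparison with an integral give, for $r\ge0$,

$$
\Big|\sum_y\omega_y(x)-1\Big|\le3e^{-2\pi^2R^2},\qquad\sum_{|y-x|\ge r}\omega_y(x)\le2e^{-R^2r^2/(2\ell^2)}. \tag{B.1}
$$

In particular, $\sum_{|y-x|\le\ell}\omega_y(x)\ge1-\epsilon/2$ and $\sum_y\omega_y(x)\le1+\epsilon$. Define

$$
f_k=(1+\epsilon)\sum_y\bar u(y)\,\omega_y,\qquad\bar u(y)=\max_{|z-y|\le\ell}u_k(z).
$$

Then $u_k\le f_k\le4t_k$. Hence $f=\sum_kf_k$ satisfies $f\le8$.

*3) Number of terms.* Partition the line into intervals of length $\ell$. Call an interval *active* if $v>t_k$ somewhere in it. On an active interval, either $v\ge t_k/2$ throughout, or $\int v'^2\ge t_k^2/(4\ell)$. The number of active intervals is thus at most

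$$
\frac2{t_k\ell}+\frac{4\ell}{t_k^2}\le6\,\eta^{-3/2}2^{-k/4}.
$$

Every $y$ with $\bar u(y)>0$ lies within $\ell$ of an active interval. Each such interval accounts for at most $3R^2+1$ lattice points. Summing over $k$ gives at most $C_0\eta^{-3/2}$ terms.

*4) Change in the objective.* Let $d_k=f_k-u_k\ge0$ and $\psi(x)=e^{-|x|/\ell}/(2\ell)$. For all $x$ and $y$,

$$
\bar u(y)\le u_k(x)+\int_{|z-x|\le|x-y|+\ell}|u_k'(z)|\,dz.
$$

Multiply by $(1+\epsilon)\omega_y(x)$, sum over $y$, and apply (B.1) with $r=(|z-x|-\ell)_+$. This gives

$$
d_k\le3\epsilon u_k+C\ell\,|u_k'|*\psi. \tag{B.2}
$$

We have $\|u_k\|^2\le\langle v,u_k\rangle\le t_k$ and $\|u_k'\|\le1$. Also, $\|v*\psi-v\|\le\|v'\|\int|x|\psi(x)\,dx\le\ell$. Since $u_k'$ vanishes almost everywhere on $\{v\ge2t_k\}$,

$$
\langle v*\psi,|u_k'|\rangle\le\Big(\int_{\{v<2t_k\}}v^2\Big)^{1/2}+\ell\le\sqrt{2t_k}+\ell.
$$

Substituting these bounds into (B.2) yields

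$$
\|d_k\|\le3\epsilon\sqrt{t_k}+C\ell\le C\sqrt\eta\,2^{-3k/4},
$$

$$
\langle v,d_k\rangle\le3\epsilon t_k+C\ell\big(\sqrt{t_k}+\ell\big)\le C\eta\,2^{-k/4}.
$$

Thus $d=\sum_kd_k$ satisfies $\|d\|^2\le C\eta$ and $\langle v,d\rangle\le C\eta$. Finally, $f=(v-\eta)_++d$, so

$$
\langle p,f\rangle\ge\langle p,v\rangle-\eta,\qquad\|f\|^2\le\|v+d\|^2\le\|v\|^2+C\eta.
$$

Hence $J(f)\ge J(v)-C\eta\ge J(g)-C\eta$. ∎
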